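# Feasible and Monotone Real-Time Optimization: Sufficient Conditions for Reaching a Local Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-time optimization (RTO) tunes a process through experiments, each of which should satisfy hard constraints and improve on the previous one. Bunin, François and Bonvin showed that both requirements can be enforced while approaching a Karush-Kuhn-Tucker (KKT) point, and expected that guaranteeing a local minimum would require the plant Hessian. We show that their first-order information suffices. We give deterministic conditions under which every experiment is feasible, every experiment lowers the cost, and the final cost tends to the lowest value reachable along any descending feasible path. Under a constraint qualification and a mild condition on the critical points of the cost, the limit points are local minima, however degenerate the saddles. When the known derivative bounds are conservative, no feasible monotone deterministic scheme can reach a lower value. With $n\ge2$ inputs and resolution $\rho$, we use $O(\rho^{-2n})$ experiments, and this order is optimal.

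## 1. Real-Time Optimization: Problem and Contribution

Many processes must be tuned while they operate, without a reliable model. The task is to solve

$$
\min_u\ \phi(u)\quad\text{subject to}\quad g_j(u)\le0,\ \ j=1,\dots,n_g,\qquad u\in\mathcal I=\{u\in\mathbb R^n:u^L\preceq u\preceq u^U\}. \tag{1}
$$

The functions $\phi$ and $g_j$, which form the *plant*, are unknown and can only be evaluated by experiment. An *RTO algorithm* proposes the next input from the data collected so far.

The main result of Bunin et al. (2013, Theorem 5) gives conditions under which any RTO algorithm:

- stops after finitely many experiments,
- satisfies the constraints at every experiment,
- lowers the cost at every experiment,
- ends with a KKT error that vanishes with the tuning parameters.

A KKT point need not be a minimum. Those authors argue that the other KKT points are unstable under descent, but a degenerate saddle can attract an open set. For $\phi=u_1^5+u_2^2$ on $[-1,1]^2$, gradient descent with step $1/20$ converges to the origin from every point with $u_1>0$. The origin is not a minimum, yet it passes the second- and third-order necessary tests.

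We keep the first three properties and strengthen the fourth, with the same information about the plant:

- The final cost tends to the lowest cost reachable by descending feasible paths. Under mild conditions, the limit points are local minima (Theorem 1).
- For analytic plants, local minimality also holds in a single run, in which an arbitrary RTO algorithm may intervene infinitely often (Theorem 2).
- The limiting cost and the order of the number of experiments are optimal (Theorem 3).

The idea is that strict monotonicity does not prevent exploration. A level set can be traversed at an arbitrarily small loss of cost, and many branches can be followed downward at once if their experiments are interleaved in order of cost.

We assume the following throughout.

- **A1:** $\phi$ and the $g_j$ are twice continuously differentiable on an open set containing the compact box $\mathcal I$.
- **A2:** Constants $\kappa,Q>0$ are known with $|\nabla g_j|\le\kappa$ and $\|\nabla^2\phi\|\le Q$ on $\mathcal I$.
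- **A3:** An experiment returns the exact values and gradients of $\phi$ and the $g_j$.
- **A4:** The initial point $u_0$ is interior to $\mathcal I$, all $g_j(u_0)<0$, and $\nabla\phi(u_0)\ne0$.

Norms are Euclidean, and the componentwise bounds of Bunin et al. (2013) provide $\kappa$ and $Q$. Those authors require of $u_0$ only that all $g_j(u_0)<0$. Such a point either has no descent direction into the box, and is then a KKT point, or one short descent step toward an interior point yields A4.

Section 2 introduces the tools, Section 3 treats feasibility and descent, and Section 4 treats optimality. The longer proofs are in the appendix.

## 2. Mathematical Preliminaries

Assumption A2 gives

$$
|\phi(x)-\phi(u)-\nabla\phi(u)^T(x-u)|\le \tfrac Q2|x-u|^2,\qquad u,x\in\mathcal I. \tag{2}
$$

In optimality conditions, we append the $2n$ bounds to the list of the $g_j$. Let $\mathcal F$ be the feasible set and $\Omega$ the set where all constraints are strict. The KKT error is

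$$
\mathcal E(u)=\inf_{\mu\succeq0}\Big(\big|\nabla\phi(u)+\textstyle\sum_j\mu_j\nabla g_j(u)\big|^2+\sum_j(\mu_jg_j(u))^2\Big).
$$

The Mangasarian-Fromovitz constraint qualification (MFCQ) holds at $z\in\mathcal F$ if some $q$ has $\nabla g_j(z)^Tq<0$ for all active $j$. The point $z$ is a *Fritz John point* if no such $q$ also has $\nabla\phi(z)^Tq<0$. Under MFCQ, Fritz John points are KKT points.

**Definition 1 (Clearance).** For $u\in\mathcal I$, let

$$
c(u)=\min\Big\{\min_{j\le n_g}\frac{-g_j(u)}{\kappa},\ \operatorname{dist}(u,\partial\mathcal I),\ \frac{|\nabla\phi(u)|}{Q}\Big\},\qquad \mathcal D=\{c>0\}=\{u\in\Omega:\nabla\phi(u)\neq0\}.
$$

The function $c$ is 1-Lipschitz and is known after an experiment at $u$. Every point at distance less than $c(u)$ from $u$ lies in $\mathcal D$.

**Definition 2 (Reachable Cost).** A *descending path* is a continuous path in $\mathcal D$ along which $\phi$ does not increase. Its clearance is the minimum of $c$ along it. Let $\mathcal R$ be the set of endpoints of descending paths from $u_0$, and put

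$$
\phi_*=\inf_{\mathcal R}\phi,\qquad Z=\{u\in\overline{\mathcal R}:\phi(u)=\phi_*\}.
$$

For $0<\rho\le c(u_0)$, let $\phi_\rho$ be the same infimum taken over paths of clearance at least $\rho$.

The set $\mathcal R$ does not depend on $\kappa$ or $Q$. Every descending path has positive clearance, so $\phi_\rho\downarrow\phi_*$ as $\rho\downarrow0$.

**Lemma 1 (Local Reachability).** *If $w\in\mathcal D$, $|x-w|\le c(w)/4$ and $\phi(x)\le\phi(w)$, then a descending path leads from $w$ to $x$.*

*Proof.* Put $c=c(w)$ and $\nu=\nabla\phi(w)/|\nabla\phi(w)|$. Within distance $c/2$ of $w$ we have $\nu^T\nabla\phi\ge Qc/2$. At $y(s)=w+s(x-w)$, the cost differs from $(1-s)\phi(w)+s\phi(x)$ by at most $Q|x-w|^2/8\le Qc^2/128$. Hence a unique $\alpha(s)\in(-c/4,c/4)$ satisfies

$$
\phi(y(s)+\alpha(s)\nu)=(1-s)\phi(w)+s\phi(x).
$$

It is continuous by the implicit function theorem, and $\alpha(0)=\alpha(1)=0$. ∎

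**Lemma 2 (Stationarity of the Lowest Reachable Points).** *Every point of $Z$ is a Fritz John point. In particular, $Z\cap\mathcal D=\varnothing$ and $\phi>\phi_*$ on $\mathcal R$.*

*Proof.* Otherwise some direction $q$ at $z\in Z$ strictly decreases the cost and all active constraints to first order. By continuity there are $\theta,\beta>0$ such that, for all $x\in\Omega$ near $z$, the segment $x+[0,\theta]q$ lies in $\Omega$ and satisfies $\nabla\phi^Tq\le-\beta$. Taking $x\in\mathcal R$ close to $z$ gives a point of $\mathcal R$ with cost below $\phi_*$. ∎

**Lemma 3 (Neighborhoods under MFCQ).** *If MFCQ holds at $z$, then $z$ has arbitrarily small open neighborhoods $V$ such that $V\cap\Omega$ is connected and dense in $V\cap\mathcal F$.*

*Proof.* Let $q$ be an MFCQ direction, and put $V=B(z,\varepsilon)+[0,\theta]q$ with $B$ an open ball. Choose first $\theta$ and then $\varepsilon$ small. On $V$, the constraints inactive at $z$ are then negative and the active ones strictly decrease along $q$. Also $B(z+\theta q,\varepsilon)\subset\Omega$. Every point of $V\cap\mathcal F$ slides along $q$, through $V\cap\Omega$, into this ball. ∎

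## 3. Feasibility and Descent Guarantees

### 3.1 Approaches to Certifying an Experiment

We certify feasibility with Lipschitz bounds and descent with (2), as in Bunin et al. (2013). The reference point may be any earlier experiment, a device used by Bunin et al. (2014b). Moving along a level set before descending is known as teleportation (see Mishkin et al., 2024). Tracking level-set components as the level falls underlies contour trees (Carr et al., 2003).

The difficulty here is that the exploration itself must be safe and strictly monotone, although the cost of an experiment is not known in advance. We therefore divide the cost axis into narrow slots and certify each experiment to land in its own slot.

### 3.2 The Level Sweep

Fix $0<\rho\le c(u_0)$ and put $r=\rho/4000$. Choose a maximal $r$-separated subset of $\mathcal I$ containing $u_0$, and call its $m$ elements *sites*. Every point of $\mathcal I$ is within $r$ of a site. Since $\mathcal I$ contains a ball of radius $\rho$, covering and packing give

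$$
4000\le m\le(1+8000\operatorname{diam}(\mathcal I)/\rho)^n. \tag{3}
$$

The scheme follows a clock with ticks $t=0,1,2,\dots$ and levels

$$
\ell_t=\phi(u_0)-t\eta,\qquad \eta=16Qh^2,\qquad h=r/m.
$$

At most one experiment is performed per tick, and unused ticks are free.

Each site $z$ receives at most one *probe* during the run. A probe has a fixed *launch point* $w^\circ$ and a current *position* $w$, initially $w^\circ$. Both are earlier experiments. The launch point determines

$$
\sigma=|\nabla\phi(w^\circ)|,\quad \nu=\nabla\phi(w^\circ)/\sigma,\quad P=I-\nu\nu^T,\quad \psi(u)=\phi(w^\circ)+\sigma\nu^T(u-w^\circ).
$$

The probe is *alive* at tick $t$ if $\ell_t\ge\psi(z)-4\sigma r$.

A *move* at tick $t$ is an experiment at $w+d$, which becomes the new position. Here $d=p+s\nu$, where $p$ points along $P(z-w)$ and has length $\min\{h,|P(z-w)|\}$. The scalar $s$ is determined by

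$$
\phi(w)+\nabla\phi(w)^Td=\ell_t-\eta/2. \tag{4}
$$

A new probe is *travelling* until it completes a move after which $P(z-w)=0$. From then on it is *stationed*. Initially there is one probe, stationed, whose site and launch point are $u_0$.

The conditions imposed on the experiments are as follows.

- **C1 (Maintenance).** Odd ticks are assigned to the sites in cyclic order. At its turn, a living stationed probe moves if and only if $\phi(w)-\ell_t\ge h|\nabla\phi(w)|$.
- **C2 (Exploration).** At an even tick, the travelling probe moves, if there is one. Otherwise, consider the pairs formed by the position $w$ of a living stationed probe and a site $z$ that has never had a probe, such that
$$
c(w)\ge\rho/2,\qquad |z-w|\le10r,\qquad |\phi(w)+\nabla\phi(w)^T(z-w)-\ell_t|\le2r|\nabla\phi(w)|. \tag{5}
$$
If such pairs exist, the RTO algorithm selects one by any rule. A probe for $z$ is launched from $w$ and makes its first move, while the old probe stays at $w$. If no pair exists, the tick is *idle*.

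The sweep stops when no probe is alive. Its last experiment is denoted by $u_\infty$.

### 3.3 Feasibility, Descent, and the Number of Experiments

Every launch point has clearance at least $\rho/2$, so $\sigma\ge2000Qr$. On the closed ball of radius $20r$ about $w^\circ$, it follows that

$$
|\nabla\phi-\sigma\nu|\le\sigma/100,\qquad|\phi-\psi|\le\sigma r/10,\qquad c\ge\rho/4. \tag{6}
$$

We also have

$$
2m\eta=32Qrh\le\sigma h/50. \tag{7}
$$

**Lemma 4 (Behavior of a Probe).** *A travelling probe is always alive and becomes stationed within $10m$ moves. At each tick $t$ at which a probe is alive:*

*(a) $w\in\mathcal R$ and $|w-w^\circ|\le19r$, with $|w-z|\le5r$ if the probe is stationed;*

*(b) $0\le\phi(w)-\ell_t\le2h|\nabla\phi(w)|$;*

*(c) if the probe moves, then $w+d\in\mathcal R$ and $\ell_{t+1}<\phi(w+d)<\ell_t$.*

*Proof.* Since $|P(z-w^\circ)|\le10r=10mh$, travel takes at most $10m$ moves. During travel the level falls by at most $20m\eta\le\sigma h/5$. At launch it is at least $\psi(z)-2\sigma r$, so the probe stays alive.

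We prove (a)–(c) by induction on $t$. The initial probe satisfies (a) and (b) at $t=0$. A new probe inherits (b) and $w\in\mathcal R$ from the probe that launches it.

Suppose a probe moves at tick $t$. By (6), $\nabla\phi(w)^T\nu\ge0.98|\nabla\phi(w)|$. Then (4), (7) and (b) give

$$
|s|\le(2h+h/4+h)/0.98<3.5h,\qquad\text{so}\qquad|d|<4h.
$$

Thus $w+d$ lies in the ball where (6) holds. The error in (2) is less than $8Qh^2=\eta/2$, which gives the inequalities in (c). As $|d|\le c(w)/4$ and $\phi(w+d)<\ell_t\le\phi(w)$, Lemma 1 gives $w+d\in\mathcal R$.

Throughout the life of the probe,

$$
\psi(z)-4\sigma r\le\ell_t\le\psi(z)+2\sigma r. \tag{8}
$$

Consequently,

$$
\sigma|\nu^T(w+d-z)|=|\psi(w+d)-\psi(z)|\le4\sigma r+\eta+\sigma r/10\le5\sigma r.
$$

Also, $P(w+d)$ lies between $Pw^\circ$ and $Pz$. Hence $|w+d-w^\circ|\le\sqrt{10^2+15^2}\,r<19r$, and (a) persists.

After a move at tick $t$, we have $0<\phi(w)-\ell_{t'}<(t'-t)\eta$ for all $t'>t$ until the next move. A travelling probe moves every two ticks. A stationed probe has a turn every $2m$ ticks, at which it either moves or has $\phi(w)-\ell_t<h|\nabla\phi(w)|$. In all cases the gap stays at most $h|\nabla\phi(w)|+2m\eta$. By (6) and (7), this proves (b). ∎

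**Corollary 1 (Number of Experiments).** *The sweep stops after at most $17m^2$ experiments.*

*Proof.* There are at most $m$ probes, and each eventually dies because $\ell_t\to-\infty$. Each makes at most $10m$ travelling moves. A stationed move lowers the cost at the probe's position by more than $0.99\sigma h$. By (8), the costs at its stationed positions lie in an interval of length $6\sigma r+\eta$. There are therefore at most $7m$ such moves per probe. ∎

## 4. Optimality Guarantees

### 4.1 Existing Guarantees

The closest earlier results fall into three groups.

- **First-order conclusions.** The proof of Bunin et al. (2013) sets aside the case in which MFCQ fails, and Bunin et al. (2014a) restate the conclusion for Fritz John points. Later feasible methods also aim at first-order stationarity (e.g., Bolte and Pauwels, 2016; Usmanova et al., 2022, in the nonconvex case; Sharifi et al., 2026).
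- **Higher-order conclusions.** Hinder and Ye (2018) and Wang et al. (2025) use Hessians to reach approximate second-order points under nonconvex constraints. Anandkumar and Ge (2016) reach third-order points without constraints. None of these conclusions excludes the saddle of Section 1.
- **Safe global search.** Sui et al. (2015) approach the best point of a safely reachable set, and our benchmark $\phi_\rho$ is modeled on theirs. Their experiments may increase the cost.

We know of no earlier guarantee of local minimality, for plants with arbitrarily degenerate saddles, in which every experiment is both feasible and improving.

### 4.2 Sufficient Conditions for Reaching a Local Minimum

**Lemma 5 (The Sweep Follows Every Clear Path).** *The sweep ends with $\phi(u_\infty)\le\phi_\rho$.*

*Proof.* Let the clock continue after termination, with all even ticks idle. Fix a descending path from $u_0$ of clearance at least $\rho$. For $x$ on this path, let $z(x)$ be a nearest site, and let $\tau(x)$ be the first idle tick with $\ell_t\le\phi(x)$.

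At most $10m^2$ even ticks are not idle. Since $2\eta(10m^2+1)\le400Qr^2$,

$$
\phi(x)-400Qr^2\le\ell_{\tau(x)}\le\phi(x). \tag{9}
$$

Moreover, $\tau$ is nondecreasing along the path.

Subdivide the path into points at most $r$ apart. We claim that, for each such point $x$, the site $z(x)$ has a stationed probe, living or dead, at tick $\tau(x)$. This holds for $u_0$.

Assume it for $x$, and let $x'$ be the next point. Write $z=z(x)$, $z'=z(x')$ and $\tau=\tau(x')$, and let $\sigma,\psi,w$ belong to the probe of $z$ at tick $\tau$. Since $|x'-z|\le2r$, (6) and (9) give

$$
\ell_\tau\ge\psi(z)-2.1\sigma r-400Qr^2\ge\psi(z)-2.3\sigma r.
$$

The probe is therefore alive, and $|w-z|\le5r$. It follows that $c(w)\ge\rho-6r\ge\rho/2$, $|z'-w|\le8r$ and $|x'-w|\le7r$. Using (2), (9) and $|\nabla\phi(w)|\ge2000Qr$, we obtain

$$
|\phi(w)+\nabla\phi(w)^T(z'-w)-\ell_\tau|\le r|\nabla\phi(w)|+25Qr^2+400Qr^2\le2r|\nabla\phi(w)|.
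$$

Thus $(w,z')$ satisfies (5). As $\tau$ is idle, $z'$ must already have a probe, and that probe is not travelling. This proves the claim.

Now let $x$ be the endpoint of the path and $z=z(x)$. By (6), $\phi(x)\ge\psi(z)-1.1\sigma r$. At the last tick at which the probe of $z$ is alive, Lemma 4(b) gives

$$
\phi(w)\le\psi(z)-4\sigma r+\eta+2.02\sigma h<\psi(z)-3\sigma r.
$$

Hence $\phi(u_\infty)\le\phi(w)<\phi(x)$. ∎

Local minimality requires that the critical points of the cost do not form a wall. Either of the following conditions will do.

- **B1:** $n\ge2$, and $\nabla\phi$ has only finitely many zeros in $\mathcal F$, all lying in $\Omega$.
- **B2:** The plant is real analytic near $\mathcal I$, and the zeros of $\nabla\phi$ in $\Omega$ form a set of dimension at most $n-2$.

Neither condition involves nondegenerate Hessians or strict complementarity. The scheme need not know which one holds.

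**Theorem 1 (Sufficient Conditions for Feasible-Side Convergence to a Local Minimum).** *Assume A1–A4, and let the experiments obey C1 and C2 with $0<\rho\le c(u_0)$. Then, whatever the choices of the RTO algorithm:*

*(i) The scheme stops after at most $17(1+8000\operatorname{diam}(\mathcal I)/\rho)^{2n}$ experiments.*

*(ii) Every experiment strictly satisfies all constraints.*

*(iii) Every experiment has strictly lower cost than the previous one.*

*(iv) $\phi_*<\phi(u_\infty)\le\phi_\rho$. As $\rho\to0$, we have $\phi(u_\infty)\to\phi_*$ and $\operatorname{dist}(u_\infty,Z)\to0$. All points of $Z$ are Fritz John points, and if MFCQ holds on $Z$, then $\mathcal E(u_\infty)\to0$.*

*(v) If MFCQ holds on $Z$ and B1 or B2 holds, then every point of $Z$ is a local minimum of (1).*

*Proof.* Corollary 1 and (3) give (i), and Lemma 4(c) gives (ii) and (iii).

Since $u_\infty\in\mathcal R$, Lemmas 2 and 5 give the inequalities in (iv). The two limits follow from $\phi_\rho\downarrow\phi_*$ and the compactness of $\overline{\mathcal R}$. The function $\mathcal E$ is nonnegative, and it is upper semicontinuous as an infimum of continuous functions. It vanishes on $Z$ under MFCQ, which completes (iv).

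Part (v) is proved in the appendix. ∎

### 4.3 Implementation with an Arbitrary RTO Algorithm

Within a sweep, the RTO algorithm only orders the launches. Between sweeps it can be given much more freedom. For example, any step $d$ from the current point $u$ with

$$
|d|<c(u),\qquad\nabla\phi(u)^Td+\tfrac Q2|d|^2<0
$$

stays in $\mathcal D$ and lowers the cost. The next lemma shows how fine the sweeps must be for such interventions to be harmless.

**Lemma 6 (Escape Paths for Analytic Plants).** *Assume B2. Let $v_k\in\mathcal D$ converge to $z$, with $\phi(v_k)>\phi(z)$. Suppose that MFCQ holds at $z$ and that $z$ is not a local minimum. Put $s_k=\min\{c(v_k),\phi(v_k)-\phi(z)\}$. Then there is $\alpha>0$ such that, for infinitely many $k$, a descending path of clearance at least $s_k^\alpha$ leads from $v_k$ to a cost below $\phi(z)$.*

*Proof.* See the appendix. ∎

**Theorem 2 (Local Minimality in a Single Run).** *Assume A1–A4, B2, and MFCQ on $\mathcal F$. For $k=1,2,\dots$, alternate the following two phases.*

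1. *An arbitrary RTO algorithm performs finitely many feasible, strictly improving experiments, possibly none, and ends at a point $v_k\in\mathcal D$.*
2. *A new sweep is run from $v_k$ with $\rho_k=\min\{c(v_k)/2,\ c(v_k)^k\}$.*

*Then every experiment is feasible and strictly improving, and every accumulation point of $(v_k)$ is a local minimum of (1).*

*Proof.* The first assertion follows from Theorem 1. Let $a=\lim\phi(v_k)$. The segment of length $c(v_k)/2$ from $v_k$ along $-\nabla\phi(v_k)$ is descending and has clearance at least $\rho_k$. By Lemma 5 and (2),

$$
\phi(v_k)-a\ge\tfrac38Qc(v_k)^2.
$$

Hence $c(v_k)\to0$, and $\min\{c(v_k),\phi(v_k)-a\}\ge c(v_k)^3$ for large $k$.

Suppose an accumulation point is not a local minimum, and apply Lemma 6 to a subsequence converging to it. For some large $k\ge3\alpha$, we obtain a descending path from $v_k$ to a cost below $a$, with clearance at least $c(v_k)^{3\alpha}\ge\rho_k$. By Lemma 5, sweep $k$ ends below $a$. This is impossible, since the costs decrease to $a$. ∎

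### 4.4 Limits of Feasible Monotone Schemes

Fix $\mathcal I$, $\kappa$, $Q$, $u_0$ and the measurements at $u_0$. A *scheme* is a deterministic rule that uses past measurements to choose the next experiment in $\mathcal I$, or to stop. It is *admissible* if its experiments are feasible and their costs never increase, for every plant that satisfies A1 and A2 and agrees with these data. A sweep with a deterministic selection rule is admissible.

Call the bounds *conservative* for a plant if $|\nabla g_j|\le\kappa/4$ for $j\le n_g$ and $\|\nabla^2\phi\|\le Q/10$ on $\mathcal I$.

We use the classical hidden-bump argument (Nemirovski and Yudin, 1983) with

$$
b(x)=(1-|x|^2)_+^3,\qquad b(0)=1,\quad|\nabla b|\le2,\quad\|\nabla^2b\|\le6.
$$

**Lemma 7 (The Price of a Step).** *Run an admissible scheme on a plant for which the bounds are conservative. Let $u_i$ be a point of $\{u_0,\dots,u_k\}$ nearest to $u_{k+1}$, at distance $d_k$. Then*

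$$
\phi(u_{k+1})\le\phi(u_k)-\tfrac3{20}Qd_k^2. \tag{10}
$$

*If $d_k>0$, then on the segment from $u_i$ to $u_{k+1}$ the cost has strictly negative derivative, and $g_j<0$ for $j\le n_g$.*

*Proof.* We may assume $d=d_k>0$. Put $\beta(u)=b((u-u_{k+1})/d)$. Add $\frac3{20}Qd^2\beta$ to $\phi$ and $\frac38\kappa d\beta$ to each $g_j$, $j\le n_g$. The new plant satisfies A1 and A2 and has the same measurements at $u_0,\dots,u_k$. The scheme therefore selects $u_{k+1}$ for it too. Admissibility gives (10) and $g_j(u_{k+1})\le-\frac38\kappa d$.

On the segment, $g_j\le-\frac38\kappa d+\frac14\kappa d<0$. Since $\phi(u_k)\le\phi(u_i)$, the mean slope of the cost along it is at most $-\frac3{20}Qd$. The slope varies by at most $Qd/10$, so it is negative throughout. ∎

**Theorem 3 (Optimality of the Limit and of the Number of Experiments).**

*(i) If A4 holds and the bounds are conservative, every experiment of every admissible scheme has cost at least $\phi_*$.*

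*(ii) Let $n\ge2$, $\mathcal I=[0,1]^n$ and $0<\rho\le1/12000$. There are initial data with $c(u_0)\ge\rho$ such that any admissible scheme which always stops with cost at most $\phi_\rho$ performs at least $3(5600\rho)^{-2n}$ experiments on some plant.*

*Proof.* By Lemma 7, each experiment other than $u_0$ is joined to $u_0$ by a polygon on which the plant constraints are strict and the slope of the cost is negative. Both properties survive moving the vertices other than $u_0$ slightly into the interior of $\mathcal I$. Every experiment therefore lies in $\overline{\mathcal R}$, which proves (i). Part (ii) is proved in the appendix. ∎

*Remark.* Without monotonicity, $m=O(\rho^{-n})$ feasible experiments suffice. One simply visits every site within $10r$ of an earlier experiment of clearance at least $\rho/2$. This reaches the sites nearest to any descending path of clearance at least $\rho$, and then a site below its endpoint. The proof of (ii) shows that order $\rho^{-n}$ is also necessary. Requiring every experiment to improve thus squares the worst-case number of experiments.

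### 4.5 Illustrative Examples

**A degenerate saddle.** Take $\phi=u_1^5+u_2^2$ on $[-1,1]^2$ and $u_0=(1/2,0)$. A descending path follows the level curve to $(0,1/\sqrt{32})$, lowers $u_1$ toward $-1$, and then lowers $u_2$ to $0$. Hence $\phi_*=-1$, and $u_\infty$ tends to the global minimum $(-1,0)$ as $\rho\to0$.

**The hypotheses of Theorem 1(v) cannot be dropped.** Work on $[-1,1]^n$ and start with $u_1>0$.

- For $\phi=u_1^5$, the critical points form a wall at $u_1=0$.
- For $\phi=u_1$ and $g_1=-u_1^2$, MFCQ fails at $u_1=0$.

In both cases $\phi_*=0$, and no point of $Z$ is a local minimum. By Theorem 3(i), no admissible scheme with conservative bounds can cross $u_1=0$.

## 5. Conclusions

Gradients and the usual derivative bounds suffice to pass from KKT points to local minima while keeping every experiment feasible and improving. With conservative bounds, the lowest reachable cost $\phi_*$ is exactly the limit of what admissible schemes can achieve.

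Like Bunin et al. (2013), we assume exact measurements, and our result is theoretical. The constants have not been optimized, and consecutive experiments may be far apart because they belong to different probes. The number of experiments is exponential in $n$. Theorem 3 shows that its order is optimal for reaching $\phi_\rho$, but we do not claim optimality for the weaker goal of approaching some local minimum.

## Appendix

### Proof of Lemma 6

By B2, the plant restricted to $\mathcal I$ and the clearance are definable in the o-minimal structure $\mathbb R_{\rm an}$. We use the following standard facts (van den Dries, 1998; van den Dries and Miller, 1996).

- **F1.** A definable set has finitely many connected components, each definable and path-connected. In a definable family, the relation "lies in the same component of the same member" is definable.
- **F2 (Hardt triviality).** For a continuous definable $f:X\to\mathbb R$, the line splits into finitely many points and open intervals with the following property. Over each interval $J$, the set $f^{-1}(J)$ is homeomorphic to the product of $J$ and a fiber, with $f$ corresponding to the projection onto $J$.
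- **F3.** A positive definable function of $s>0$ exceeds $s^\alpha$ for some $\alpha>0$ and all small $s$.

We also use that a connected open subset of $\mathbb R^n$ stays connected after removing a closed set of dimension at most $n-2$ (Hurewicz and Wallman, 1941).

Put $a=\phi(z)$. Choose $e>0$ so that $\phi|_{\mathcal D}$ is trivial over $(a,a+e)$. Some component $A$ of the slab $\mathcal D\cap\{a<\phi<a+e\}$ contains infinitely many $v_k$. There is a homeomorphism

$$
H:(a,a+e)\times Y\to A,\qquad\phi(H(\ell,y))=\ell.
$$

Here $Y$ is a connected manifold, since it is a component of a regular level set.

*Step 1: $A$ has a limit point $w\in\mathcal D$ with $\phi(w)=a$.* Otherwise $A$ is open and closed in $\mathcal D\cap\{\phi<a+e\}$. Take $V$ as in Lemma 3, with $\phi<a+e$ on $V$. By B2, the set $V\cap\mathcal D$ is connected and dense in $V\cap\mathcal F$. It meets $A$, so it is contained in $A$. Then $\phi\ge a$ on $V\cap\mathcal F$, and $z$ is a local minimum, contrary to assumption.

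*Step 2: an exit from $A$.* Let $\nu$ be the unit gradient at $w$. For small $\theta\le c(w)/8$, the cost increases along the segment $\Sigma=w+(0,\theta]\nu$ and takes there the values $(a,a+e']$, with $e'<e$.

By Lemma 1, a point of $A$ close to $w$ is joined, at constant cost, to a point of $\Sigma$. Hence $\Sigma\subset A$. From any point of $\Sigma$, the segment to $w-\theta\nu$ is descending, has clearance at least $c(w)/2$, and ends below $a$.

*Step 3: the clearance needed to reach the exit.* For $0<s<e'$, define the compact set

$$
A_s=\{v\in A:c(v)\ge s,\ a+s\le\phi(v)\le a+e'\}.
$$

Let $\omega(s)$ be the supremum of those $\rho\in[0,1]$ for which every $v\in A_s$ is joined to $\Sigma$ by a path in $\{\phi=\phi(v),\ c\ge\rho\}$. By F1, $\omega$ is definable.

The projections to $Y$ of $A_s$ and $\Sigma\cap\{\phi\ge a+s\}$ are compact. They therefore lie in a compact path-connected set $Y_1\subset Y$. The set $H([a+s,a+e']\times Y_1)$ is a compact subset of $\mathcal D$ that contains the required paths, so $\omega(s)>0$. By F3, $\omega(s)>s^\alpha$ for small $s$.

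Finally, $s_k\to0$, and $v_k\in A_{s_k}$ for infinitely many $k$. For large such $k$, follow a level path to $\Sigma$ and then the exit of Step 2. ∎

### Proof of Theorem 1(v)

**Under B2.** Let $z\in Z$ and choose $v_k\in\mathcal R$ converging to $z$. By Lemma 2, $\phi(v_k)>\phi_*=\phi(z)$. If $z$ were not a local minimum, Lemma 6 would give a point of $\mathcal R$ with cost below $\phi_*$.

**Under B1.** We show that descending paths near $Z$ can be lifted to a higher level.

*Step 1: a rising vector field.* Call $y\in\mathcal F$ *rising* if some $q$ satisfies $\nabla\phi(y)^Tq>0$ and $\nabla g_j(y)^Tq<0$ for all active $j$. The rising points form a relatively open subset of $\mathcal F$ containing $\mathcal D$.

Every $z\in Z\setminus\Omega$ is rising. Indeed, it is a KKT point with $\nabla\phi(z)\ne0$, so some multiplier is positive and any MFCQ direction works.

As $L\downarrow\phi_*$, the compact sets $K=\overline{\mathcal R}\cap\{\phi\le L\}$ decrease to $Z$. We can therefore fix $L\in(\phi_*,\phi(u_0))$ with two properties:

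- every point of $K$ is rising or lies in $\Omega$;
- no zero of $\nabla\phi$ in $\mathcal F$ has cost in $(\phi_*,L]$.

All noncritical points of $K$ are then rising. Combine their directions by a partition of unity and normalize. This gives a $C^1$ vector field $X$, on an open set $O$ containing these points, with

$$
\nabla\phi^TX=1,\qquad\nabla g_j^TX<0\ \text{ wherever }g_j=0.
$$

Its flow satisfies $\phi(\Phi_t(x))=\phi(x)+t$. A trajectory starting in $\mathcal F\cap O$ lies in $\mathcal D$ at all positive times for which it is defined.

*Step 2: if $x\in\mathcal R$, then $\Phi_t(x)\in\mathcal R$ for $0\le t\le L-\phi(x)$.* Assume $\phi(x)\le L$, and let $\gamma$ be a descending path from $u_0$ to $x$. For $a\in[\phi(x),L]$, form $\gamma_a$ by flowing each point of $\gamma$ with cost below $a$ up to level $a$, leaving the other points fixed.

Whenever it is defined, $\gamma_a$ is a descending path from $u_0$, with cost $\max\{a,\phi\circ\gamma\}$. Its points of cost at most $L$ thus lie in $K\cap\{\phi\ge\phi(x)\}$, which is a compact subset of $O$. The flow exists from this set for a uniform time $\theta>0$. Hence $a$ can be raised from $\phi(x)$ to $L$ in increments of at most $\theta$. The endpoint of $\gamma_a$ is $\Phi_{a-\phi(x)}(x)$, which proves the claim.

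*Step 3: each $y\in K$ with $\nabla\phi(y)\neq0$ and $\phi(y)<L$ has a neighborhood $V$ with $V\cap\Omega\subset\mathcal R$.* Choose a small $t>0$ with $\phi(y)+t<L$, so that $y'=\Phi_t(y)\in\mathcal D$. Choose $0<s<t$ with $|\Phi_s(y)-y'|<c(y')/8$.

Fix $x\in\mathcal R$ sufficiently close to $y$. By Step 2, $x'=\Phi_t(x)\in\mathcal R$. For all $w\in\Omega$ sufficiently close to $y$, continuity gives

$$
|\Phi_s(w)-x'|\le c(x')/4,\qquad\phi(\Phi_s(w))<\phi(x').
$$

By Lemma 1, $\Phi_s(w)\in\mathcal R$. Following the trajectory backward gives $w\in\mathcal R$.

*Step 4: conclusion.* Let $z\in Z$. If $\nabla\phi(z)\ne0$, Step 3 gives $\phi>\phi_*$ on $\Omega$ near $z$. By Lemma 3, $\phi\ge\phi_*$ on $\mathcal F$ near $z$.

If $\nabla\phi(z)=0$, then $z\in\Omega$, and a small punctured ball $U$ about $z$ lies in $\mathcal D\cap\{\phi<L\}$. The set $U\cap\mathcal R$ is nonempty, and by Step 3 it is both open and closed in $U$. Since $n\ge2$, $U$ is connected. Hence $U\subset\mathcal R$, and $\phi>\phi_*$ on $U$. ∎

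### Proof of Theorem 3(ii)

*Step 1: the plants.* Put $\lambda=400\rho\le1/30$, and use the coordinates $x=u/\lambda\in[0,1/\lambda]^n$. Take one constraint $g_1\equiv-\kappa$, and define

$$
f(x)=(3-x_1)_+^3+\cos x_2,\qquad\phi(u)=\frac{Q\lambda^2}{180}f(u/\lambda),\qquad u_0=\lambda(1,\pi/2,1,\dots,1).
$$

Since $\|\nabla^2f\|\le18$, the bounds are conservative for this base plant. Also, $f\ge-1$ everywhere and $f=8$ at the start.

Consider the centers $y\in[4,1/\lambda-4]^n$ with $y_2\in\pi+2\pi\mathbb Z$ and $y_i\in4\mathbb Z$ for $i\ne2$. They are at least $4$ apart, and their number satisfies $M\ge(14\lambda)^{-n}=(5600\rho)^{-n}$.

For each center, define a plant by replacing $f$ with $f_y(x)=f(x)-b(x-y)$. Its Hessian norm is still at most $18$, and its initial data are unchanged.

*Step 2: each well is reachable.* For $f_y$, follow a path with three legs.

1. Move in the $(x_1,x_2)$ plane along $f=8$ until $x_2=y_2-\pi/2$, where again $x_1=1$. On this leg, $0.9<x_1<1.1$ and $|\partial_1f|>10$.
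2. Move straight to $y-(\pi/2)e_2$. On this leg, $f$ does not increase and $|\partial_2f|=1$.
3. Move along $y-se_2$, with $s$ decreasing from $\pi/2$ to $1/2$. Here $f_y=-\cos s-(1-s^2)_+^3$, whose derivative in $s$ is at least $\sin(1/2)>0.47$.

The first two legs avoid the bump. The whole path is descending and stays at distance at least $0.9$ from the boundary. In the variable $u$, its clearance is at least $0.47\lambda/180>\rho$. It ends with $f_y<-1.29$, so $\phi_\rho<-Q\lambda^2/180$ for this plant.

*Step 3: counting.* Run the scheme on the base plant, and let $N$ be the number of experiments. If it never entered some ball $B(\lambda y,\lambda)$, it would behave identically on the plant $f_y$. It would then stop with cost at least $-Q\lambda^2/180>\phi_\rho$. It must therefore enter all $M$ balls.

Join each experiment to a nearest predecessor. The resulting connected set contains $u_0$, which lies outside the disjoint balls $B(\lambda y,2\lambda)$. This set has length at least $\lambda$ in each of those balls. Summing (10) as well, we obtain

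$$
\sum_kd_k\ge M\lambda,\qquad\frac3{20}Q\sum_kd_k^2\le\frac{9Q\lambda^2}{180}.
$$

The second inequality says that $\sum_kd_k^2\le\lambda^2/3$. By the Cauchy-Schwarz inequality,

$$
N\ge\frac{(\sum_kd_k)^2}{\sum_kd_k^2}\ge3M^2\ge3(5600\rho)^{-2n}.\qquad∎
$$
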